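\documentclass[a4paper,UKenglish]{lipics-v2021}
\hideLIPIcs
\nolinenumbers
\usepackage{booktabs}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Vmin}{V_{\mathrm{Min}}}
\newcommand{\Vmax}{V_{\mathrm{Max}}}
\newcommand{\re}[1]{\xrightarrow{#1}}
\newcommand{\supsum}{\sup\!\Sigma}

\title{Exponential bounds for the symmetric recursive algorithm for mean-payoff games}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Exponential bounds for the symmetric recursive algorithm}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Design and analysis of algorithms}
\keywords{mean-payoff games, recursive algorithms, lower bounds}

\begin{document}
\maketitle

\begin{abstract}
We prove that Ohlmann's symmetric recursive algorithm for mean-payoff games makes between $\Omega(2^n/\sqrt n)$ and $4^n$ recursive calls in the worst case on $n$ vertices. A lower bound of $\Omega(2^{n/6})$ holds for every combination of the optimisations and variants proposed with it, however the algorithm chooses between the two players. This gives a negative answer to the question of whether its runtime is subexponential.
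\end{abstract}

\section{Introduction}

A mean-payoff game is played forever by Min and Max, who push a token through a finite graph with integer weights. Max wants the long-run average weight to be large and Min wants it to be small. Both have optimal positional strategies~\cite{EM79}, and the complexity of finding the winner remained open for decades. With $n$ vertices and $m$ edges, the classical deterministic bounds are either pseudopolynomial~\cite{ZP96,BCDGR11} or, up to polynomial factors, $2^{n/2}$~\cite{DKZ19}. The latter bound is achieved by the GKK algorithm~\cite{GKK88,OhlmannGKK}.

In March 2026, Ohlmann~\cite{Ohlmann26} introduced a simple recursive algorithm that treats the players symmetrically. He proved that it is correct and terminates, but gave no bound on its runtime. He asked whether the runtime is subexponential, possibly with the help of two optimisations and three variants that he describes.

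Since then, preprints by OpenAI have given a quasipolynomial algorithm~\cite{OpenAIqp} and then a strongly polynomial one~\cite{OpenAIlp}; see also the exposition of Fearnley~\cite{Fearnley26}. The exponents are large. For instance, Comin~\cite{Comin26} derives a bound of $O(m+n^{58.70})$ arithmetic operations from a search procedure of Hajiaghayi and Mittal. These algorithms rest on different ideas, and leave open whether Ohlmann's much simpler one is efficient.

We settle this question. Our theorem concerns that algorithm, and does not lower the best known runtime for mean-payoff games in general. A \emph{version} of the algorithm is any combination of the optimisations and variants of~\cite{Ohlmann26}, and it is \emph{eager} if it does not use the lazy variant. Each recursive call chooses one of the two players, and we allow these choices to be arbitrary.

\begin{theorem}\label{thm:main}
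The following bounds hold for every $k\geq 1$ and every way of choosing between the players. All games are without simple cycles of weight zero, as the algorithm requires.
\begin{enumerate}[a.]
\item Every eager version makes at most $4^n$ calls on a game with $n$ vertices.
\item There is a game with $n=2k$ vertices and weights of magnitude $O(n^2)$ on which the basic algorithm makes at least $\binom{2k-2}{k-1}=\Omega(2^n/\sqrt n)$ calls.
\item There is a game with $6k$ vertices and weights of magnitude $O(k^2)$ on which every eager version makes at least $2^{k-1}$ calls. This remains true with memoisation of solved subgames and decomposition into strongly connected components.
\item There is a game with $6k+2$ vertices, outdegree at most $2$ and weights in $[-2,3]$ on which every lazy version makes at least $2^{k-1}$ calls.
\end{enumerate}
\end{theorem}

Thus every eager version has worst case $2^{\Theta(n)}$, and no version is subexponential or pseudopolynomial, even with random or clairvoyant choices. Up to polynomial factors, the worst case of the basic algorithm is at least the square of that of the GKK algorithm.

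The closest earlier results concern Zielonka's recursive algorithm for parity games~\cite{Zielonka98}, for which exponential lower bounds were given by Friedmann~\cite{Friedmann11}, Gazda and Willemse~\cite{GW13} and van Dijk~\cite{vanDijk19}. We take the requirement of resisting decomposition into components from~\cite{GW13}, and that of resisting memoisation from Benerecetti, Dell'Erba and Mogavero~\cite{BDM17}. These bounds do not apply directly here, since the two algorithms behave differently even on parity games~\cite{Ohlmann26}. For symmetric strategy improvement, a lower bound independent of the improvement rule is due to van Dijk, Loho and Maat~\cite{DLM23}.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:algo} recalls the algorithm. Items a and b are proved in Section~\ref{sec:basic}, and items c and d in Section~\ref{sec:variants}. Section~\ref{sec:discussion} is a short discussion.

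\section{Preliminaries and background}\label{sec:prelim}

We use the terminology of~\cite{Ohlmann26}. A game $G$ is a finite directed graph without sinks, with integer weights $w$ on its edges and a partition of its vertices into $\Vmin$ and $\Vmax$. We always assume that no simple cycle has weight zero. Max wins from a vertex if he can ensure a long-run average $>0$, and otherwise Min wins. A subgame is an induced subgraph without sinks. The \emph{dual} of a game is obtained by exchanging the players and negating the weights.

At each vertex, consider the outgoing weight that its owner prefers: the least for Min and the greatest for Max. The vertex belongs to $N$, $Z$ or $P$ according to whether this weight is $<0$, $=0$ or $>0$. The set $ZN$ consists of the vertices from which Min can force an edge $<0$ to be seen before any edge $>0$, and $ZP$ is defined dually. These two sets partition the vertices.

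A game is \emph{reduced} if, from every vertex of $ZN$, Min can force the next edge to be $\leq 0$ and to end in $ZN$, and dually for $ZP$. This is the case whenever $N$ or $P$ is empty. On the other hand, a game is not reduced if a Max-vertex in $N$ has an edge to $ZP$, or a Min-vertex in $P$ has an edge to $ZN$.

A potential $\phi$ assigns an integer to each vertex. The game $G_\phi$ has the modified weights $w(vv')+\phi(v')-\phi(v)$, and therefore the same cycle weights and winners as $G$. The potential is \emph{reducing} if $G_\phi$ is reduced.

Finally, $\supsum^N(v)$ is the value from $v$ when the play stops on its first visit to $N$, if any, and Min pays the supremum of the weights of its prefixes, including the empty one. The next lemma lets us check these values without following their computation.

\begin{lemma}\label{lem:check}
Let $\psi\geq 0$ be a potential that vanishes on the set $N$ of $G$. If every vertex outside $N$ belongs to the set $Z$ of $G_\psi$, then $\psi=\supsum^N$.
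\end{lemma}

\begin{proof}
The weight of a path from $v$ to $z$ is its modified weight plus $\psi(v)-\psi(z)$. If Min plays edges of modified weight $0$, then all modified weights are $\leq 0$ until $N$ is reached, so every prefix has weight at most $\psi(v)$.

If Max plays edges of modified weight $0$, then all modified weights are $\geq 0$ until $N$ is reached. A play that reaches $N$ thus has weight at least $\psi(v)$. A play that avoids $N$ has infinitely many modified weights $>0$, as there is no zero cycle, so the weights of its prefixes are unbounded.
\end{proof}

Let $S\supseteq N$ be the set of vertices from which Min can avoid edges $>0$ for as long as $N$ has not been reached. This set is used by one of the optimisations.

\begin{lemma}\label{lem:S}
The set $S$ is disjoint from $ZP$. All edges from a Max-vertex of $S\setminus N$ end in $S$, and every Min-vertex of $S\setminus N$ has an edge to $S$.
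\end{lemma}

\begin{proof}
From $S$, Min can avoid edges $>0$ until $N$ is reached, and then force an edge $<0$. Hence Max cannot force an edge $>0$ to come first. The other claims follow by looking at the first move.
\end{proof}

\section{Presentation of the algorithm and its versions}\label{sec:algo}

\paragraph*{The basic algorithm}

A call on $G$ returns its winning regions and a reducing potential. We recall the control flow, which is all that we need.

\begin{enumerate}
\item If $G$ is reduced, return.
\item Choose one of $N$ and $P$. We describe the call for $N$; for $P$, dualise everything.
\item\label{step:init} Set $F=N$. The call knows the values $\supsum^N$ on $F$.
\item\label{step:back} Add to $F$ the vertices from which all paths lead to $F$.
\item\label{step:rec} Make an \emph{inner call} on $H=G\setminus F$. Let $H^-$ and $H^+$ be the winning regions of Min and Max in $H$.
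\begin{enumerate}[(a)]
\item If there is an edge from $H^+\cap\Vmin$ to $F$, select one such edge using the returned potential, add its source to $F$, and go to step~\ref{step:back}.
\item If $H^+\neq\varnothing$ and there is no such edge, remove from $G$ the vertices from which Max can force a visit to $H^+$. Finish with a \emph{split call} on the remaining game.
\item If $H^+=\varnothing$ and $H\neq\varnothing$, select an edge from $H\cap\Vmax$ to $F$ using the returned potential, add its source to $F$, and go to step~\ref{step:back}.
\item If $H=\varnothing$, finish with a \emph{restart}, that is, a call on $G_\psi$ with $\psi=\supsum^N$.
\end{enumerate}
\end{enumerate}

We count the initial call and all inner calls, split calls and restarts below it.

\paragraph*{The other versions}

By default, the algorithm chooses the smaller of $N$ and $P$. One variant changes this rule, and we cover it by allowing arbitrary choices throughout. The four remaining modifications from~\cite[Section~6]{Ohlmann26} are as follows.

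\begin{description}
\item[Better initialisation.] Step~\ref{step:init} sets $F=S$.
\item[Fixing many vertices.] Cases (a) and (c) add a whole non-empty subset of $H^+$, respectively $H^-$, to $F$.
\item[Remembering potentials.] Each inner call of a given call, other than the first, starts from the potential returned by the previous one.
\item[Laziness.] Whenever a vertex $v'$ is added to $F$ in step~\ref{step:back} or~\ref{step:rec}, the call checks whether its value would make a predecessor leave $N$. In particular, this happens if a Max-vertex $v\in N$ satisfies $w(vv')+\supsum^N(v')\geq 0$. The call then restarts at once, with the potential equal to $\supsum^N$ on $F$ and to $0$ elsewhere.
\end{description}

We rely on the following facts and their duals.

\begin{proposition}[{\cite[Sections 3, 4 and 6]{Ohlmann26}}]\label{prop:known}
Eager versions terminate. In every version, a call that terminates returns a correct answer, and the following hold.
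\begin{enumerate}[(i)]
\item The values computed on $F$ are the true values $\supsum^N$, and they are finite.
\item The edge $vv'$ selected in case (a) or (c) is \emph{optimal}: $\supsum^N(v)=w(vv')+\supsum^N(v')$.
\item In case (b), $\supsum^N$ is infinite on $H^+$.
\item If $\psi=\supsum^N$ is finite everywhere, then every vertex outside $N$ belongs to the set $Z$ of $G_\psi$.
\end{enumerate}
\end{proposition}

\section{Proofs for the basic bounds}\label{sec:basic}

We start with the upper bound, which makes the termination argument of~\cite{Ohlmann26} quantitative.

\begin{proof}[Proof of Theorem~\ref{thm:main}a]
We use induction on $n$. The empty game needs one call. For $n\geq 1$, consider a call and the chain of restarts that follows it. In each non-reduced game of this chain, both $N$ and $P$ are non-empty. By Proposition~\ref{prop:known}(iv), the sets $N$ and $P$ of the next game are both contained in the set just chosen. The chosen sets therefore have distinct sizes in $\{1,\dots,n-1\}$, and the chain has at most $n$ calls.

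A call that chooses a set of size $s$ makes its inner calls on games of distinct sizes, all at most $n-s$. Only the last call of the chain can make a split call, which has at most $n-1$ vertices. The total number of calls is thus at most
\[
n+4^{n-1}+\sum_{s=1}^{n-1}\sum_{h=0}^{n-s}4^h\;\leq\;\Big(\frac14+\frac14+\frac49\Big)4^n\;\leq\;4^n.\qedhere
\]
\end{proof}

All our lower bounds are built around two \emph{rails}
\[
u_k\re 0 u_{k-1}\re 0\cdots\re 0 u_1
\qquad\text{and}\qquad
v_k\re 0 v_{k-1}\re 0\cdots\re 0 v_1,
\]
where the $u_i$ belong to Max and the $v_j$ to Min. The \emph{top} of a rail in a subgame is its vertex of least index. The other edges leaving the rails are $<0$ for Max and $>0$ for Min. Thus only the tops belong to $N$ or $P$, and removing a top exposes the next vertex.

For the basic algorithm, let $M=k+1$ and add, for all $i,j$, the \emph{cross edges}
\[
u_i\re{-M(i+2j)}v_j\qquad\text{and}\qquad v_j\re{M(2i+j)+1}u_i.
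\]
Their absolute weights increase strictly with each index. A simple cycle has between $1$ and $k$ edges of the second kind, so its weight is non-zero modulo $M$. For $i,j\leq k$, the \emph{ladder} $L_{i,j}$ is the subgame with tops $u_i$ and $v_j$.

\begin{lemma}\label{lem:winner}
One player loses from every vertex of $L_{i,j}$, and this player owns a longest rail.
\end{lemma}

\begin{proof}
Each player can follow their rail to its top and then cross to the other top. If Max does so, two successive cross edges have total weight at least $M(i-j)+1$. If Min does so, they have total weight at most $M(i-j)+1$. Hence Min loses if $i\geq j$, and Max loses if $i<j$.
\end{proof}

\begin{lemma}\label{lem:staircase}
Let $i,j<k$. In the basic algorithm, the first inner call of a call on $L_{i,j}$ is on $L_{i+1,j}$ or $L_{i,j+1}$. Until $L_{k,k}$ is reached, each further inner call is on the previous ladder with the top of a longest rail removed.
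\end{lemma}

\begin{proof}
We have $N=\{u_i\}$ and $P=\{v_j\}$, and the edge $u_iv_j$ shows that the game is not reduced. Suppose that $N$ is chosen. The other case is dual, since we only use Lemma~\ref{lem:winner} and the monotonicity of the cross weights.

Step~\ref{step:back} adds nothing while the complement of $F$ is a ladder, because ladders have no sinks. So the first inner call is on $L_{i+1,j}$. Min can force a visit to $u_i$, hence $f=\supsum^N$ is finite and case (b) never occurs.

By Proposition~\ref{prop:known}(iv), at a vertex $z\notin N$ the value $f(z)$ is the minimum or maximum, according to the owner, of $w(zz')+f(z')$ over its successors $z'$. Therefore, for all $u_h$ and $v_h$ in the game,
\[
\begin{array}{ll}
f(v_l)\leq f(v_{l-1})\leq w(v_{l-1}u_h)+f(u_h)<w(v_lu_h)+f(u_h)&\text{if }l>j,\\[2pt]
f(u_l)\geq f(u_{l-1})\geq w(u_{l-1}v_h)+f(v_h)>w(u_lv_h)+f(v_h)&\text{if }l>i+1.
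\end{array}
\]
Consequently, if $H$ is a ladder contained in $L_{i+1,j}$, then only its tops can have an optimal edge to $F$. The vertex added in case (a) or (c) has such an edge, and it belongs to the player who loses $H$. We conclude by Lemma~\ref{lem:winner}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}b]
Associate with $L_{i,j}$ the numbers $\sigma=(k-i)+(k-j)$ and $\mu=\min(k-i,k-j)$. We show by induction on $\sigma$ that it needs at least $\binom\sigma\mu$ calls. The theorem is the case $i=j=1$.

The claim is clear if $\mu=0$. Otherwise, the first inner call has parameters $(\sigma-1,\mu')$, where either $\mu'=\mu-1$, or $\mu'=\mu$ and $2\mu<\sigma$. By Lemma~\ref{lem:staircase}, for each $0\leq\tau<\sigma$ there is an inner call with parameters $(\tau,\min(\mu',\lfloor\tau/2\rfloor))$. The number of calls is thus at least
\[
\sum_{\tau=0}^{\sigma-1}\binom{\tau}{\min(\mu',\lfloor\tau/2\rfloor)}
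\geq\sum_{\tau=0}^{\sigma-1}\binom{\tau}{\mu'}
=\binom{\sigma}{\mu'+1}\geq\binom\sigma\mu.\qedhere
\]
\end{proof}

\section{Optimisations and variants}\label{sec:variants}

Ladders force many similar inner calls, which is the kind of work that fixing many vertices and remembering potentials are designed to save. We now count only two children of a call: its first inner call and its restart. Neither modification affects the first inner call. In an eager version they do not affect the restart either, since $\supsum^N$ does not depend on how it is computed.

\subsection{Eager versions}\label{sec:eager}

\paragraph*{Informal overview}

We need a restart to be about as hard as the first inner call. For this, we attach two \emph{leaves} to each level of each rail, so that they are exposed together with the top. Suppose that $N$ is chosen. The restart raises the potential of Min's rail just enough to move one exposed leaf to $P$, while the top of Max's rail stays in $N$. The deeper levels keep their roles, so the work begins again. The second exposed leaf moves to $Z$ and stays in the game as a record of the restart, which defeats memoisation.

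\paragraph*{Formal construction}

Let $M=k+1$, $a_l=Ml+1$ and $b_l=Ml$. Add to the rails Max-vertices $x_1,\dots,x_{2k}$ and Min-vertices $y_1,\dots,y_{2k}$, called leaves. The \emph{level} of $x_l$ and $y_l$ is $\lceil l/2\rceil$. A leaf of level $h\geq 2$ has an \emph{up edge} of weight $0$, which goes to $u_{h-1}$ for $x_l$ and to $v_{h-1}$ for $y_l$. Finally, for all $h\leq k$ and $l\leq 2k$, add the edges
\[
v_h\re{a_{l+1}}x_l\re{-a_l}v_k
\qquad\text{and}\qquad
u_h\re{-b_{l+1}}y_l\re{b_l}u_k.
\]
Call this game $E_k$. It has $6k$ vertices.

To see that no simple cycle has weight zero, cut the cycle at its rail vertices. The pieces that pass through a leaf have the forms $vxv$, $uyu$, $vxu$ and $uyv$. Their weights are, respectively, $M$, $-M$, $1$ modulo $M$ and $0$ modulo $M$. A cycle that meets both rails has between $1$ and $k$ pieces $vxu$, so its weight is non-zero modulo $M$. A cycle that meets only one rail passes through at least one leaf, and all its pieces through leaves have the same sign.

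From now on we use only that both sequences are positive, that they increase in steps of $M$, and that
\begin{equation}\label{eq:interleave}
\max(a_l,b_l)<\min(a_{l+1},b_{l+1}).
\end{equation}
Every argument can therefore be dualised by exchanging $u,x,a$ with $v,y,b$.

We next describe the games that we will follow. Consider a subgame of $E_k$ that contains exactly the rail vertices $u_i,\dots,u_k$ and $v_j,\dots,v_k$, where $i,j\leq k$, together with some leaves. Modify it by a potential $\phi$ equal to $0$ on Max's rail and to a constant $s$ on Min's rail. Duality replaces $\phi$ by $s-\phi$. We say that a leaf $x_l$ is
\begin{itemize}
\item \emph{waiting} if $\phi(x_l)=0$, $s<a_l$, and its level is at least $i$;
\item \emph{settled} if $\phi(x_l)=s-a_l$, and either $a_l\leq s$ or its level is at most $i$;
\item \emph{flipped} if $\phi(x_l)=s-a_{l+1}$ and its level is at most $i$.
\end{itemize}
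For $y_l$, the three potentials are $s$, $b_l$ and $b_{l+1}$, and the other conditions use $b_l$ and $j$ in place of $a_l$ and $i$. The up edge of $x_l$ is present exactly when its level exceeds $i$. The modified weights around $x_l$ are as follows, and those around $y_l$ are dual.

\begin{center}
\begin{tabular}{lccc}
\toprule
& $v_h\to x_l$ & $x_l\to v_k$ & up edge, if present\\
\midrule
waiting & $>0$ & $<0$ & $0$\\
settled & $M$ & $0$ & $\leq 0$\\
flipped & $0$ & $M$ & never present\\
\bottomrule
\end{tabular}
\end{center}

Such a game is a \emph{state} of \emph{rank} $t=\max(i,j)$ if each of its leaves is of one of the three kinds, at most one leaf is flipped, and all leaves of level $>t$ are present and waiting. A state is \emph{fresh} if moreover
\begin{itemize}
\item the four leaves of level $t$ are present and waiting;
\item if $i=t$ then no $y_l$ is flipped, and if $j=t$ then no $x_l$ is flipped.
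\end{itemize}
The game $E_k$ itself, with $s=0$, is a fresh state of rank $1$.

The first lemma describes the first inner call.

\begin{lemma}\label{lem:first}
Let $G$ be a state of rank $t<k$. Then $G$ is not reduced. Its set $N$ consists of the waiting $x_l$ of level $i$, together with the flipped $y_l$ if there is one and with $u_i$ otherwise. If an eager call on $G$ chooses $N$, then its first inner call is on $G\setminus N$, which is a state of rank $t$ or a fresh state of rank $t+1$. If $G$ is fresh, so is $G\setminus N$.
\end{lemma}

\begin{proof}
The description of $N$ is read from the table and its dual. In particular, an edge from a vertex $u_h$ to a leaf has weight $0$ if the leaf is flipped, and is $<0$ otherwise.

Consider the set formed by Max's rail, the waiting $x_l$, and the settled or flipped $y_l$. From each of its vertices, Min can force either an edge $<0$ or an edge of weight $0$ that stays in the set. As there is no zero cycle, this set is contained in $ZN$. Dually, all other vertices are in $ZP$. If no $y_l$ is flipped, then $u_i\in N$ has an edge to the waiting leaf $y_{2k}\in ZP$, so $G$ is not reduced. Otherwise no $x_l$ is flipped, and the dual argument applies.

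Every Max-vertex has an edge to $y_{2k}$ or $v_k$, which are in $ZP$. By Lemma~\ref{lem:S}, no Max-vertex lies in $S\setminus N$, and in particular $u_k\notin S$. The only Min-vertices outside $N\cup ZP$ are the settled $y_l$. Their edges lead to $u_k$ or to Min's rail, so they are not in $S$ either. Hence $S=N$. Every vertex has an edge to one of $u_k,v_k,x_{2k},y_{2k}$, none of which is in $N$, so step~\ref{step:back} adds nothing. The first inner call is therefore on $G\setminus N$.

If some $y_l$ is flipped, removing $N$ deletes only leaves of level at most $t$, and gives a state with the same $i$ and $j$. Otherwise it gives a state with $i$ increased by one and no flipped $y_l$. If the rank increases, then $i$ has become $t+1>j$ and all leaves of level $t+1$ are waiting, so the new state is fresh.

Finally, suppose that $G$ is fresh and the rank does not increase. Then $i<t$, so the waiting leaves of level $t$ are not deleted. No leaf becomes flipped, and $i$ can reach $t$ only when no $y_l$ is flipped. The new state is again fresh.
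\end{proof}

The second lemma describes the restart.

\begin{lemma}\label{lem:restart}
Let $G$ be a fresh state of rank $t<k$ with $i=t$. An eager call on $G$ that chooses $N$ ends with a restart on a state of rank $t$ in which $x_{2t}$ is settled. Leaves that are settled in $G$ remain settled.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:first}, $N=\{u_t,x_{2t-1},x_{2t}\}$. Let $s'=a_{2t}$. Since $x_{2t}$ is waiting, $s<s'$. Define a potential $\phi'$ as follows.
\begin{itemize}
\item On Max's rail and on the waiting $x_l$, it is $0$. On Min's rail it is $s'$.
\item On a settled or flipped $x_l$, it is $s'-a_l$.
\item On a settled $y_l$, it is $b_l$.
\item On a waiting $y_l$, it is $b_l$ if $b_l\leq s'$ or $y_l$ has level $j$, and it is $s'$ otherwise.
\end{itemize}
This covers all vertices, as no $y_l$ is flipped. The difference $\psi=\phi'-\phi$ vanishes on $N$. It is $\geq 0$ everywhere, because $s<s'$ and every waiting $y_l$ has $s<b_l$.

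Let us classify the leaves of $G_\psi$, whose potential is $\phi'$. Since $\phi'(x_{2t-1})=\phi'(x_{2t})=0=s'-a_{2t}$, the leaf $x_{2t-1}$ is flipped and $x_{2t}$ is settled. The $x_l$ of level $<t$ were not waiting, and are now settled. Each $y_l$ is settled or waiting, and those of level $j$ are settled. By~\eqref{eq:interleave}, all leaves of level $>t$ are still waiting.

So $G_\psi$ is a state of rank $t$. By Lemma~\ref{lem:first} and its dual, its sets $N$ and $P$ are $\{u_t\}$ and $\{x_{2t-1}\}$. Lemma~\ref{lem:check} now gives $\psi=\supsum^N$. These values are finite, so case (b) cannot occur and the call ends with a restart on $G_\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}c, first part]
Say that a call on a fresh state of rank $t<k$ \emph{branches} if it chooses $N$ when $i=t$, or $P$ when $j=t$. Starting from the call on $E_k$, we \emph{follow} the first inner call of each followed call of rank $<k$, and also its restart if it branches. By Lemmas~\ref{lem:first} and~\ref{lem:restart}, the followed calls form a finite tree of states.

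We show by induction on this tree that the subtree of a state of rank $t$ has at least $2^{k-t-1}$ calls, and at least $2^{k-t}$ if the state is fresh. This is clear for $t=k$, so let $t<k$.

The first inner call is on a state of rank $t$ or a fresh state of rank $t+1$. Either way, it contributes at least $2^{k-t-1}$ calls. Now suppose that the state is fresh. If the call does not branch, its first inner call is on a fresh state of rank $t$, and contributes at least $2^{k-t}$ calls. If it branches, its restart contributes at least $2^{k-t-1}$ further calls. This completes the induction, and $E_k$ needs at least $2^{k-1}$ calls.
\end{proof}

\subsection{Memoisation and strongly connected components}

We now grant an eager version two further savings. A call may be answered correctly at no cost if its graph is not strongly connected, or if its vertex set is contained in that of a call that has already returned. This covers both decomposition into components and memoisation.

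\begin{proof}[Proof of Theorem~\ref{thm:main}c, second part]
It suffices to show that neither saving applies to a followed call $C$ of rank $<k$.

In its state, Max's rail and the $y_l$ form a strongly connected set, and so do Min's rail and the $x_l$. The up edges of $x_{2k}$ and $y_{2k}$ join these sets in both directions. So the state is strongly connected.

Let $C'$ be a call that has returned before $C$ starts, and let $B$ be their last common ancestor. The path from $B$ to $C$ cannot start with the first inner call of $B$. Hence $B$ branches, $C$ is its restart or lies below it, and $C'$ is one of its inner calls or lies below one. By duality, suppose that $B$ has rank $t$ and chooses $N$. Then $x_{2t}\in N\subseteq F$, so $x_{2t}$ is not a vertex of $C'$.

After the restart, $x_{2t}$ is settled. Settled leaves are in neither $N$ nor $P$, so followed inner calls keep them. They also stay settled at followed restarts, by Lemma~\ref{lem:restart} and its dual. Thus $x_{2t}$ is a vertex of $C$.
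\end{proof}

\subsection{Lazy versions}

The potential of a lazy restart depends on the order in which vertices enter $F$, so Lemma~\ref{lem:restart} no longer applies. We use a different game, in which a small gadget causes a restart after the first inner call while the rails are still untouched.

Add to the rails a Min-vertex $q$ and a Max-vertex $r$, with the following edges for all $l\leq k$:
\[
u_l\re{-2}q,\quad q\re{1}u_k,\quad q\re{0}v_k,
\qquad\qquad
v_l\re{3}r,\quad r\re{-1}v_k,\quad r\re{0}u_k.
\]
For each $l\leq k$, add two gadgets $X_l=\{x_l,x_l'\}$ and $Y_l=\{y_l,y_l'\}$. Max owns $x_l$ and $y_l'$, Min owns $x_l'$ and $y_l$, and the edges are
\[
\begin{array}{llll}
x_l\re{-1}x_l',\quad & x_l'\re{2}x_l,\quad & x_l'\re{0}v_k,\quad & x_l\re{0}u_{l-1}\ \text{ if }l\geq 2,\\[3pt]
y_l\re{1}y_l', & y_l'\re{-2}y_l, & y_l'\re{0}u_k, & y_l\re{0}v_{l-1}\ \text{ if }l\geq 2.
\end{array}
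\]
Call this game $D_k$. It has $6k+2$ vertices and outdegree at most $2$. No edge enters a gadget from outside. Hence a simple cycle either lies in a gadget and has weight $\pm1$, or passes through $q$, $r$ or both and has weight $-1$, $2$ or $1$ respectively. Apart from the weight $3$, whose purpose is to avoid a zero cycle, the game is self-dual. Below we use only that the edges $u_lq$ and $v_lr$ have absolute weight at least $2$.

Let $i,j,\alpha,\beta\leq k$, with $\alpha\in\{i,i+1\}$ and $\beta\in\{j,j+1\}$. Consider a subgame of $D_k$ whose rail vertices are exactly $u_i,\dots,u_k$ and $v_j,\dots,v_k$, and which contains the \emph{intact part}
\[
I=\{u_i,\dots,u_k,v_j,\dots,v_k,q,r\}\cup\bigcup_{l\geq\alpha}X_l\cup\bigcup_{l\geq\beta}Y_l.
\]
A \emph{position} of type $(\alpha,\beta)$ is such a subgame, modified by any potential that vanishes on $I$. Its other vertices are remains of earlier gadgets, and no edge leads from $I$ to them.

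\begin{lemma}\label{lem:lazy}
A position of type $(\alpha,\beta)$ with $\alpha,\beta<k$ is not reduced. A terminating lazy call on it that chooses $N$ makes a call on a position of type $(\alpha,\beta)$, or two calls on positions of type $(\alpha+1,\beta)$.
\end{lemma}

\begin{proof}
The set $N\cap I$ is $\{u_i,x_i\}$ if $\alpha=i$, and $\{u_i\}$ otherwise. All Min-vertices of $I$ are in $ZP$, and every Max-vertex of $I$ has an edge to one of them. So the game is not reduced, and Lemma~\ref{lem:S} gives $S\cap I=N\cap I$. Moreover $I\setminus N$ has no sink, so step~\ref{step:back} adds none of its vertices as long as it is disjoint from $F$.

If the call restarts before its first inner call, the potential therefore vanishes on $I$, and the restart has type $(\alpha,\beta)$. Otherwise, the first inner call is on a position with top $u_{i+1}$ and type $(i+1,\beta)$. This proves the lemma when $\alpha=i+1$. For $\alpha=i$, it remains to find a second call.

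Consider any visit to step~\ref{step:rec} at which $F\cap I=\{u_i,x_i\}$. By playing $r\to v_k$, Max wins in $H$ from $r$ and from Min's rail. By also playing $x_l\to x_l'$, he wins from each $X_l$ with $l>i$. Min cannot reach $N$ against this strategy, even in the whole position, so $\supsum^N$ is infinite on all these vertices. By playing $q\to u_k$ and $y_l\to y_l'$, Min wins in $H$ from $q$, from Max's rail and from each $Y_l$ with $l\geq\beta$.

The remaining vertex of $I\setminus N$ is $x_i'$. Its only edge in $H$ leads to $v_k$, so it lies in $H^+$, and it has an edge to $x_i\in F$. Thus case (a) applies. This case adds only vertices of $H^+$ with finite value, so the only vertex of $I$ that it can add is $x_i'$.

As $F$ grows, either the call restarts first, or $x_i'$ is eventually added. Its value is $2$, and $w(x_ix_i')+2\geq 0$, so adding it causes a restart. In both cases the potential of the restart vanishes on $I\setminus\{x_i'\}$. The restart is therefore on a position of type $(i+1,\beta)$.
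\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}d]
An execution that does not terminate makes infinitely many calls, so consider one that terminates. By Lemma~\ref{lem:lazy}, its dual, and induction on the tree of calls, a position of type $(\alpha,\beta)$ needs at least $2^{k-\max(\alpha,\beta)}$ calls. The game $D_k$ is a position of type $(1,1)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The symmetric recursive algorithm needs exponentially many calls in all its proposed versions, even on games with small weights. The lower bounds of Section~\ref{sec:variants} count only first inner calls and restarts, so they would still hold if every other inner call were free. A subexponential algorithm along these lines must therefore change how a call begins or when it restarts.

Two questions remain. For the basic algorithm, we locate the growth rate between $2$ and $4$ but do not determine it. For lazy versions, we prove no upper bound. A lazy restart can bring a new vertex into $N$, as it does with $x_i'$ in $D_k$, so the argument for Theorem~\ref{thm:main}a does not extend to them. Finally, our results concern the worst case, and do not rule out the good practical behaviour suggested in~\cite{Ohlmann26}.

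\end{document}
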